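# Exact stationary density of an open Schelling-like city with wide overlapping neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish agents need not optimize any global quantity. The segregation model of Grauwin, Bertin, Lemoy and Jensen avoids this difficulty by cutting the city into blocks. When each agent has its own neighborhood, detailed balance is generally lost. Here we determine the stationary density with overlapping neighborhoods, for an infinite city coupled to a reservoir, in the limit of wide neighborhoods. For almost every reservoir utility, the density maximizes an explicit potential which differs from the block free energy. This holds for every Lipschitz utility, monotone or not, when neighbors are weighted by a stopped random walk with exponential tails. It holds for every symmetric neighborhood when the utility is also nondecreasing. For Brownian weights and smooth utilities with one spinodal interval, we obtain the coexisting densities and the lever rule at fixed mean density. For the peaked utility of asymmetry $m$, with locally estimated externalities and vanishing noise and smoothing, the cooperativity that removes segregation falls from $1/(3-2m)$ to $1/(7-4m)$.

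*segregation | nonequilibrium steady states | Kac limit | phase coexistence*

Statistical physics predicts the state of a large system by optimizing a free energy. Whether anything similar exists for agents who pursue their own interest is a basic question for models of society [1], and Schelling's city [2] is a standard test. Grauwin et al. [3] found such a function for arbitrary utilities, provided that all agents in a block share one neighborhood. Their simulations suggested that this proviso is harmless. With overlapping neighborhoods, however, a global energy exists only for special utilities [4], and nonlinear utilities break detailed balance [5]. The coexisting densities have then been obtained numerically, or by gradient expansions which fail at low noise [5, 6].

We solve the overlapping model in an open city, taking first the city and then the neighborhoods to be large, as in the Lebowitz–Penrose theorem [7]. We treat arbitrary Lipschitz utilities for a class of random-walk neighborhoods, and nondecreasing ones for all symmetric neighborhoods. The potential that appears is known in deterministic settings: it governs monotone fronts [8] and spatially coupled codes [9]. Its spatial version is a gradient structure for neural fields [10]. Such a Lyapunov function does not by itself say which phase a nonreversible random system selects. For monotone dynamics, this gap can be bridged by the method of Durrett and Neuhauser [11]. Agents who prefer mixed neighborhoods have no monotonicity, and our main step replaces it with an isoperimetric bound on dissipation. The resulting phase diagram differs from that of the block model.

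## Model

The plane is tiled by square cells of side $1/R$, labelled by $x\in R^{-1}\mathbb Z^2$. A configuration $\eta$ is the indicator function of the occupied cells. Neighborhoods are described by an even probability density $J$ on the plane, and the perceived density is $\phi=J*\eta$. Its average over cell $x$ is
$$\bar\phi(x)=\sum_{x'}J_R(x-x')\eta(x'),$$
where $J_R$ is an even probability on the lattice and $\varepsilon_R=\max J_R\to0$ as $R\to\infty$.

An agent who perceives density $s$ has utility $u(s)$ and values its cell at
$$v(s)=u(s)+\alpha\, s\,u'(s).\tag{1}$$
Selfish agents have $\alpha=0$. The second term is the agent's effect on its neighbors, weighted by the cooperativity $\alpha$. In a large block it is the cooperative term of [3]. With overlapping neighborhoods it is the estimate of that term available from the agent's own perceived density. Only $v$ matters below, and we assume that it is Lipschitz on $[0,1]$.

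Agents move between the city and a reservoir of utility $p$, which can also be read as a rent. They follow the logit rule at temperature $T>0$. Set
$$g_p(s)=\frac1{1+e^{(p-v(s))/T}},\qquad q(x)=g_p\big(\bar\phi(x)+J_R(0)(1-\eta(x))\big).\tag{2}$$
A vacant cell fills at rate $q(x)$ and an occupied cell empties at rate $1-q(x)$. The small correction in (2) makes an incoming agent count itself. This defines a Markov process [12, Theorem I.3.9]. A *stationary state* is a stationary law that is invariant under lattice translations.

We work under either of two hypotheses.

**(A)** $v$ is nondecreasing and $J$ is arbitrary, for example uniform on a square.

**(B)** $v$ is arbitrary, and $J=\int_0^\infty e^{-t}P_t\,dt$ has an exponential moment, where $P_t$ are the transition densities of a symmetric Lévy process.

Under (B), an agent samples its surroundings at the end of a random walk of exponential duration. Brownian motion gives the *screened kernel*, the fundamental solution of $1-\Delta$.

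## Potential function

Write $h(s)=v(s)-T\ln\frac{s}{1-s}$. With large blocks, the dynamics above selects the maximizer of $\int_0^s(h-p)$. This is the concave hull construction of [3]. With overlapping neighborhoods the relevant function is
$$\Phi_p(s)=G_p(s)-\frac{s^2}2,\qquad G_p(s)=\int_0^s g_p(s')\,ds'.\tag{3}$$
The derivative $\Phi_p'$ has the sign of $h-p$. The two potentials therefore have the same local maxima, but they can rank them differently.

**Theorem 1.** *Assume (A) or (B). Suppose that $\Phi_p$ has a unique maximizer $r$ on $[0,1]$, and that $r$ is an isolated solution of $g_p(s)=s$. Run the city at reservoir utilities $p_R\to p$, from any translation-invariant initial laws. Then*
$$\lim_{R\to\infty}\limsup_{t\to\infty}\mathbb E|\phi_t(0)-r|=0.$$
*In particular, all stationary states concentrate on the density $r$.*

The conditions on $r$ hold for almost every $p$. Since $\partial_pg_p<0$, the sets of maximizers are ordered in $p$, so only countably many contain more than one point. Also, $h$ is locally Lipschitz and diverges at both endpoints, so almost all its level sets are finite.

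**Theorem 2.** *Let $J$ be the screened kernel, $v\in C^2$, and $p_R\to p$ with $p$ arbitrary. Along any sequence of stationary states with $R\to\infty$, every limit law of $\phi$ in the locally uniform topology is carried by constant functions $s$ satisfying $g_p(s)=s$ and $g_p'(s)\le1$.*

Say that $v$ has *one spinodal interval* if $h'>0$ on some interval $(s_1,s_2)$ and $h'<0$ outside its closure.

**Theorem 3.** *Let $J$ be the screened kernel, and let $v\in C^2$ have one spinodal interval. There is exactly one $p^*$ at which $\Phi_p$ has two maximizers $\rho_-<\rho_+$. They satisfy*
$$g_{p^*}(\rho_\pm)=\rho_\pm,\qquad\int_{\rho_-}^{\rho_+}\big(g_{p^*}(s)-s\big)\,ds=0.\tag{4}$$
*For every $\rho_0\in(0,1)$ and $R$, some $p_R$ admits a stationary state of mean density $\rho_0$. For any such states, as $R\to\infty$:*

- *If $\rho_0\notin(\rho_-,\rho_+)$, then $\phi$ converges in law to the constant $\rho_0$.*
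- *If $\rho_0\in(\rho_-,\rho_+)$, then $p_R\to p^*$ and $\phi$ converges in law to a random constant. It equals $\rho_+$ with probability $(\rho_0-\rho_-)/(\rho_+-\rho_-)$, and $\rho_-$ otherwise.*

We drop the index $p$ in the proofs. Let $\mathcal X$ be the set of measurable $\rho:\mathbb R^2\to[0,1]$ with the weak-* topology. It is compact and metrizable. For $k\in L^1$, the functions $k*\rho$ are uniformly equicontinuous, and they depend continuously on $\rho$ in the locally uniform topology. The mean-field equation
$$\partial_t\rho=g(\phi)-\rho,\qquad\phi=J*\rho,\tag{5}$$
is well posed on $\mathcal X$. We first show that under (5) a large patch of density $r$ spreads, whatever surrounds it.

### Monotone invasion

**Lemma 1.** *Let $J$ be an even probability density and let $g:[0,1]\to(0,1)$ be Lipschitz and nondecreasing. Suppose the associated $\Phi$ has a maximizer $r$ as in Theorem 1. There are a centered ball $B$ and $\epsilon_0>0$ such that solutions of (5) with $\sup_B|\phi_0-r|\le\epsilon_0$ satisfy $\phi_t\to r$ locally uniformly, and uniformly over these solutions.*

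*Proof.* The maximizer is interior, and there is $a<r$ with $g(s)>s$ on $[a,r)$. We build a lower barrier whose maximum exceeds $a$.

For $\theta\in(0,1)$ and a ball $B$, put $\rho^0=\theta r1_B$ and $\rho^{n+1}=\theta1_B\,g(J*\rho^n)$. This sequence decreases to some $\underline\rho$ with $\underline\rho=\theta1_B\,g(\underline\phi)$, where $\underline\phi=J*\underline\rho\le\theta r$. Consider
$$\mathcal H(\rho)=\int_B\theta G(J*\rho)-\frac12\int\rho\,(J*\rho).$$
Since $G$ is convex and $d=\rho^n-\rho^{n+1}\ge0$,
$$\mathcal H(\rho^{n+1})-\mathcal H(\rho^n)\ge\frac12\int d\,(J*d)\ge0.$$
Using $\int\underline\rho\,(J*\underline\rho)\le\int\underline\rho^2$, and then the tangent inequality for $\theta G$ at $\underline\phi$, we get
$$\mathcal H(\rho^0)\le\mathcal H(\underline\rho)\le\int_B\Big[\theta G(\underline\phi)-\underline\rho\,\underline\phi+\tfrac12\underline\rho^2\Big]\le\int_B\Phi(\underline\rho).$$
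As $B$ grows, $\mathcal H(\rho^0)/|B|\to\theta G(\theta r)-(\theta r)^2/2$, which tends to $\Phi(r)$ as $\theta\to1$. Since $r$ is the only maximizer, we can make the average of $|\underline\rho-r|$ over $B$ as small as we wish. The average of $\underline\phi$ over a large $B$ is then close to $r$. Fix $\theta$ and $B$ with $\sup\underline\phi>a$.

Suppose $\phi_0\ge\theta r$ on $B$. We have $\partial_t\phi=J*g(\phi)-\phi$ and
$$\underline\rho-g(\phi_t)\le \mathrm{Lip}(g)\,1_B\,(\underline\phi-\phi_t)^+.$$
Gronwall's lemma gives $\phi_t\ge\underline\phi$ on $B$ for all $t$. Hence $g(\phi_t)\ge\underline\rho+c$ everywhere, with $c=(1-\theta)\min g$, and $\phi_t\ge(1-e^{-t})(\underline\phi+c)$.

After a fixed time, $\phi_t$ therefore dominates every translate of $\underline\phi$ by at most a fixed small distance. Iterating, $\phi_t>a$ on a ball whose radius grows linearly. Exchanging $\rho$ and $1-\rho$ gives the corresponding upper bound, and we keep the larger of the two balls $B$.

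Now take any sequence of these solutions, shifted by times tending to infinity. Any locally uniform limit is defined for all times and satisfies
$$\phi_t=\int_0^\infty e^{-t'}J*g(\phi_{t-t'})\,dt'.$$
Its infimum $s$ obeys $s\ge a$ and $s\ge g(s)$, so $s\ge r$. Likewise its supremum is at most $r$. ∎

### Invasion without monotonicity

For a functional $\mathcal E$ on $\mathcal X$, a length $\ell$ and $z\in\mathbb Z$, write $\mathcal E_z(\rho)=\mathcal E\big(\rho(\cdot+(z\ell,0))\big)$.

**Lemma 2.** *Under the hypotheses of Theorem 1, for each small $\delta>0$ there are a continuous $\mathcal E\ge0$ vanishing at the constant $r$, a probability density $\omega$, and $\ell,\tau>0$ such that:*

1. *$\int\omega\,[\Phi(r)-\Phi(J*\rho)]\le C\mathcal E(\rho)$, with $C$ independent of $\delta$.*
2. *Every solution of (5) with $\mathcal E_0(\rho_0)\le\delta$ satisfies $\mathcal E_{\pm1}(\rho_\tau)\le\delta/2$.*

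*Proof.* Under (A), take $\mathcal E=\sup_B|J*\rho-r|$, $\omega$ uniform on $B$ and $\ell=1$, and apply Lemma 1.

Under (B), we localize an energy on a large scale $1/\lambda$, as is done for extended gradient systems [13, 14]. Energy enters from outside at rate $O(\lambda^2)$. We show that the boundary of the patch dissipates it at a rate of order at least $\lambda$.

*Step 1: a nonnegative energy density.* The even probability density $K=\int_0^\infty e^{-t}P_t\,(\pi t)^{-1/2}dt$ satisfies $K*K=J$, and so has an exponential moment. Put
$$\chi=K*\rho,\qquad\sigma=K*(g(\phi)-\rho),\qquad W=\tfrac12K*\chi^2-G(\phi)+\Phi(r).$$
Then $\phi=K*\chi$, and $\partial_t\chi=\sigma$ along (5). Jensen's inequality gives $W\ge\Phi(r)-\Phi(\phi)\ge0$.

*Step 2: the boundary of a patch cannot be at rest.* Choose $\kappa\ge\mathrm{Lip}(g)$ and set
$$g^\kappa(s)=\frac{g(s)+\kappa s}{1+\kappa},\qquad J^\kappa=(1+\kappa)\int_0^\infty e^{-(1+\kappa)t}P_t\,dt.$$
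The function $g^\kappa$ is nondecreasing and has potential $\Phi/(1+\kappa)$. Let $B$ and $\epsilon_0$ be given by Lemma 1 for $(J^\kappa,g^\kappa)$. Put $\bar W=1_B*W$, which is bounded and Lipschitz uniformly in $\rho$. By equicontinuity, there is $W_0>0$ such that $\bar W(0)\le W_0$ implies $\sup_B|\phi-r|\le\epsilon_0$.

Suppose $\bar W(0)\le W_0$ and $\sigma\equiv0$. Then $\phi=J*g(\phi)$. The resolvent identity $(1+\kappa)J=J^\kappa+\kappa J^\kappa*J$ turns this into $\phi=J^\kappa*g^\kappa(\phi)$. Thus $\phi$ is stationary for a monotone equation, and Lemma 1 forces $\phi\equiv r$. It follows that $\chi=K*g(\phi)\equiv r$ and $W\equiv0$.

By compactness of $\mathcal X$, there is therefore $c_\delta>0$ such that, for all $\rho$ and $y$,
$$y\in S:=\{\delta/4\le\bar W\le W_0\}\quad\Longrightarrow\quad\int e^{-|y'|}\sigma(y+y')^2\,dy'\ge c_\delta.\tag{6}$$
Below, $c_\delta$ may change from line to line but does not depend on $\lambda$.

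*Step 3: energy balance.* For small $\lambda$, let
$$\psi(y)=\tfrac{\lambda^2}4e^{-\lambda(|y_1|+|y_2|)},\qquad\Psi=1_B*\psi,\qquad\mathcal E=\int\psi\bar W=\int\Psi W.$$
Property 1 holds with $\omega=\Psi/|B|$. We also write $\psi$ for the probability measure with density $\psi$. The weights $\psi$ and $\Psi$ are comparable uniformly in $\lambda$, and their logarithms are $2\lambda$-Lipschitz. Hence $|K*(\Psi f)-\Psi\,(K*f)|\le C\lambda\Psi$ whenever $|f|\le1$. Along (5),
$$\frac{d\mathcal E}{dt}=\int\sigma\big[\chi\,(K*\Psi)-K*(\Psi g(\phi))\big]\le-\int\Psi\sigma^2+C\lambda\int\Psi|\sigma|.$$
Young's inequality, together with (6) integrated against $\psi$, gives
$$\frac{d\mathcal E}{dt}\le-c_\delta\,\psi(S)+C\lambda^2.\tag{7}$$

*Step 4: isoperimetry.* Assume $12\delta\le W_0$. We claim that
$$\delta/2\le\mathcal E\le3\delta\quad\Longrightarrow\quad\psi(S)\ge c_\delta\lambda.\tag{8}$$
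Since $\bar W$ is bounded, the lower bound on $\mathcal E$ gives $\psi\{\bar W\ge\delta/4\}\ge c\delta$. If half of this mass lies in $S$, we are done. Otherwise $\psi\{\bar W>W_0\}\ge c\delta/2$, while Markov's inequality gives $\psi\{\bar W\le W_0/2\}\ge1/2$.

Let $F$ be $\bar W$ truncated to the interval $[\delta/4,W_0]$, so that $|\nabla F|\le C1_S$ almost everywhere. Then
$$c_\delta\le\iint|F(y)-F(y')|\,\psi(dy)\psi(dy')\le\frac C\lambda\int|\nabla F|\,\psi\le\frac C\lambda\,\psi(S).$$
The middle inequality follows by changing one coordinate at a time and using $\int|f(t)-f(0)|e^{-\lambda|t|}dt\le\lambda^{-1}\int|f'(t)|e^{-\lambda|t|}dt$. This proves (8).

Fix $\lambda$ so small that (7) and (8) make $\mathcal E$ decrease at a fixed positive rate whenever it lies in $[\delta/2,3\delta]$. Take $\ell=1/\lambda$. A shift by $\ell$ changes $\psi$ by a factor of at most $e<3$, so $\mathcal E_0(\rho_0)\le\delta$ implies $\mathcal E_{\pm1}(\rho_0)\le3\delta$. Both shifted energies reach $[0,\delta/2]$ within a fixed time $\tau$ and stay there. ∎

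### Selection of the stationary state

*Proof of Theorem 1.* Fix $\delta$ and the objects of Lemma 2. We show that noise creates a patch of density $r$ somewhere, and that it is unlikely to stop that patch from reaching the origin.

*Step 1: comparison with the mean-field equation.* Write
$$\eta_t=\eta_0+\int_0^t(q_{t'}-\eta_{t'})\,dt'+M_t.\tag{9}$$
The $M_t(x)$ are martingales with no common jumps. Uniformly over configurations, $\|q-g(J*\eta)\|_\infty\to0$ as $R\to\infty$.

Write the final time as $t_0+n\tau$, with $n$ even and $1\le t_0<1+2\tau$, and put $t_j=t_0+j\tau$. Call $(z,j)$ *good* if $\mathcal E_z(\eta_{t_j})\le\delta$. Given finitely many rectangles $Q_i$ and $\beta>0$, call $(z,j)$ *noisy* if
$$\Big|\int_{Q_i+(z\ell,0)}(M_t-M_{t_j})\Big|\ge\beta\quad\text{for some }i\text{ and some }t\in[t_j,t_{j+1}].$$
The rectangles and $\beta$ can be chosen so that, for large $R$,
$$(z,j)\text{ good and not noisy}\quad\Longrightarrow\quad(z\pm1,j+1)\text{ good}.\tag{10}$$
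If not, we enumerate the rational rectangles and obtain counterexamples with $R\to\infty$ whose translated martingale increments tend weak-* to zero. Here we use that these increments are bounded by $1+\tau$. By (9) and the Arzelà–Ascoli theorem, a subsequence converges to a solution of (5). It has $\mathcal E_0(\rho_0)\le\delta$ and $\max_\pm\mathcal E_{\pm1}(\rho_\tau)\ge\delta$, contradicting Lemma 2.

*Step 2: noisy sites are rare.* Let $N_t$ be one of the integrals above. Flip rates are at most one, so for $0<\gamma\le1$ the process
$$\exp\big(\pm\gamma R^2N_t-\gamma^2R^2|Q_i|(t-t_j)\big)$$
is a supermartingale. Stop it when $\pm N_t\ge\beta$, or at $t_{j+1}$. For small fixed $\gamma$, its value in the first case is at least $e^{cR^2}$.

From any finite set $A$ of sites we can keep a fixed fraction such that sites with equal $j$ involve disjoint cells. The product of their stopped supermartingales is a supermartingale. A union bound over rectangles and signs gives, for large $R$,
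$$\mathbb P(\text{all sites of }A\text{ are noisy}\mid\eta_{t_0})\le e^{-cR^2|A|}.\tag{11}$$

*Step 3: a seed exists.* Consider the pattern whose $i$th column has occupation $\lfloor(i+1)r\rfloor-\lfloor ir\rfloor$. It tends weak-* to $r$, uniformly over translations. By continuity of $\mathcal E$, for large $R$ a configuration that agrees with this pattern on a large box around $(z\ell,0)$ has $\mathcal E_z\le\delta$.

Construct the dynamics by resampling each cell at rate one, using independent uniform marks. Since $q$ is bounded away from $0$ and $1$, the marks in $[t_0-1,t_0]$ force the pattern on a given box with positive probability. They do so independently for disjoint boxes. Thus, with probability tending to one as $n\to\infty$, there is a good site $(z_0,0)$ with $z_0$ even and $|z_0|\le n/3$. Condition on $\eta_{t_0}$ and fix such a site.

*Step 4: the seed reaches the origin.* We use the contour argument of oriented percolation [15]. The sites on paths from $(z_0,0)$ to $(0,n)$ with steps $(\pm1,1)$ form a rectangle of aspect ratio at most $2$. Draw them as unit squares, with steps pointing east and north.

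If the northeast corner $(0,n)$ is not good, a self-avoiding contour runs from the left or top side to the bottom or right side. It has good squares on its right and the other squares on its left. By (10), each of its east or south steps has a noisy square on its right.

Let $k$ be the number of these steps and $(d_1,d_2)$ the displacement of the contour. Its length is $L=2k-d_1+d_2$. If it cuts off a corner, then $d_1\ge0\ge d_2$. If it joins opposite sides, the aspect ratio gives $d_2-d_1\le k$. In both cases $L\le3k$, so the contour determines at least $L/6$ distinct noisy squares.

A contour either starts within distance $L$ of a corner or is at least as long as the shorter side. There are therefore at most $CL3^L$ contours of length $L$. By (11), for large $R$,
$$\limsup_{t\to\infty}\mathbb P\big(\mathcal E_0(\eta_t)>\delta\big)\le\sum_{L\ge1}CL3^Le^{-cR^2L/6},$$
and the right side tends to zero as $R\to\infty$.

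Property 1 of Lemma 2, translation invariance and equicontinuity now give
$$\limsup_{R\to\infty}\limsup_{t\to\infty}\mathbb E\big[\Phi(r)-\Phi(\phi_t(0))\big]\le C\delta.$$
Let $\delta\to0$ and use the uniqueness of the maximizer. ∎

### Coexistence

At coexistence, Lemma 2 no longer applies. We show instead that a stationary city dissipates too little to contain unstable profiles.

*Proof of Theorem 2.* In the lattice estimates, $g$ means $g_{p_R}$. We regard lattice functions as step functions in $L^2(\mathbb R^2)$. For the screened kernel, convolution by $J_R$ is an operator between $0$ and $1$, and $\varepsilon_R=J_R(0)=O(R^{-2}\ln R)$.

*Step 1: limit profiles are at rest.* Put $w=g(\bar\phi)-\eta$, so that $q-\eta=w+O(\varepsilon_R)$. In a stationary state, the generator applied to $G(\bar\phi(0))-\frac12\eta(0)\bar\phi(0)$ has mean zero. Its second-order terms are $O(\varepsilon_R)$, because $\sum J_R^2\le\varepsilon_R$. By translation invariance and the symmetry of $J_R$, its first-order terms have mean $\mathbb E[w(0)\,(J_Rw)(0)]+O(\varepsilon_R)$. Since $0\le\widehat{J_R}\le1$, the spectral representation of the stationary field $w$ gives
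$$\mathbb E[(J_Rw)(0)^2]\le\mathbb E[w(0)\,(J_Rw)(0)]\le C\varepsilon_R.$$
Convolving (9) with $J_R$ then yields
$$\mathbb E|\bar\phi_t(0)-\bar\phi_0(0)|^2\le C(1+t)^2\varepsilon_R.\tag{12}$$
Every limit law of $\phi$ is invariant under all translations of the plane. By the bound on $J_Rw$, it is carried by solutions of $\phi=J*g(\phi)$. These are $C^3$, have bounded gradient, and satisfy $-\Delta\phi+\phi=g(\phi)$.

*Step 2: limit profiles are stable.* We claim that almost surely
$$\mathcal Q(\zeta)=\int|\nabla\zeta|^2+(1-g'(\phi))\zeta^2\ge0\quad\text{for all }\zeta\in C_c^\infty.\tag{13}$$
Otherwise, by separability, there are a fixed $\zeta$ and $\gamma>0$ such that $\int g'(\phi)\zeta^2>(1+2\gamma)\int(\zeta^2+|\nabla\zeta|^2)$ with positive probability.

Let $k$ be the cell average of $\zeta-\Delta\zeta$, and let $D$ be multiplication by $g'(\bar\phi_0)$. Set
$$\xi=J_R^{1/2}k,\qquad H=J_R^{1/2}DJ_R^{1/2}-1.$$
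Since $J_Rk\to\zeta$ in $L^2$, the event $A_R=\{\langle\xi,H\xi\rangle\ge\gamma\|\xi\|^2\}$ has probability bounded below along the subsequence. It depends only on $\eta_0$. On this event define
$$\tau=\frac2\gamma\ln R,\qquad\xi_t=\frac{e^{(\tau-t)H}\xi}{\|e^{\tau H}\xi\|},\qquad f_t=J_R^{1/2}\xi_t\qquad(0\le t\le\tau).$$

The operator $H$ is bounded and self-adjoint, so the Rayleigh quotient of $e^{tH}\xi$ is nondecreasing in $t$ and stays in $[\gamma,C]$. Consequently
$$e^{-Ct}\le\|\xi_t\|\le e^{-\gamma t},\qquad\|\xi_t\|^2\le\langle f_t,Df_t\rangle\le C\|f_t\|^2\le C\|\xi_t\|^2.\tag{14}$$
The Cauchy–Schwarz inequality gives $|f_t|\le R\sqrt{\varepsilon_R}$. Moreover,
$$f_t=e^{(\tau-t)(J_RD-1)}J_Rk\,\big/\,\|e^{\tau H}\xi\|,$$
and $J_R$ maps $e^{-|x|/2}$ below a constant multiple of itself. Hence
$$|f_t(x)|\le C\min\big(\sqrt{\ln R},\,e^{C\tau-|x|/2}\big),\qquad\|f_\tau\|_1\le CR^{-2}.\tag{15}$$

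Put $Z_t=q_t-g(\bar\phi_0)-D(\bar\phi_t-\bar\phi_0)$. Testing (9) against $f_t$, the linear terms cancel and leave
$$\langle f_\tau,\eta_\tau-\eta_0\rangle-\int_0^\tau\langle f_t,Z_t\rangle\,dt=\int_0^\tau\langle f_t,w_0\rangle\,dt+\int_0^\tau\langle f_t,dM_t\rangle.\tag{16}$$
By Taylor's formula and (12), $\mathbb E|Z_t(x)|\le C\tau^2\varepsilon_R$. The bounds (15) are deterministic, so on $A_R$ the left side of (16) is $O(R^{-2}\ln^7R)$ in mean.

Multiply the right side by $R$ and write it as $X=b+N$, where $b$ depends only on $\eta_0$. The martingale $N$ has jumps at most $1$ for large $R$. Its predictable variation lies between two positive constants, by (14) and the bounds on the flip rates. Therefore, on $A_R$,
$$\mathbb E[X^2\mid\eta_0]\ge c+b^2,\qquad\mathbb E[X^4\mid\eta_0]\le C(1+b^4).$$
By the Paley–Zygmund inequality, $X^2\ge c/2$ with conditional probability bounded below. But the left side of (16) shows that $X1_{A_R}\to0$ in mean. This contradiction proves (13).

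*Step 3: stable profiles are constant.* We use a classical two-dimensional argument [16]. The derivative $f=\partial_i\phi$ is a bounded solution of $-\Delta f+(1-g'(\phi))f=0$. Choose compactly supported cutoffs $\zeta_n$, equal to $1$ on the ball of radius $n$, with $\int|\nabla\zeta_n|^2\to0$. Testing the equation against $f^+\zeta_n^2$ gives
$$\mathcal Q(f^+\zeta_n)=\int(f^+)^2|\nabla\zeta_n|^2\to0.$$
By the Cauchy–Schwarz inequality for the nonnegative form $\mathcal Q$, the function $f^+$ is a weak solution of the same equation. By the strong maximum principle it vanishes everywhere or nowhere.

Thus $\phi$ is monotone in each coordinate, and the integral of $|\partial_i\phi|$ along any segment in direction $i$ is at most $1$. Translation invariance gives $\mathbb E|\partial_i\phi(0)|=0$. So $\phi$ is a constant $s$ with $g(s)=s$, and (13) gives $g'(s)\le1$. ∎

*Proof of Theorem 3.* All solutions of $h(s)=p$ are isolated. The potential has two local maxima exactly when $h(s_1)<p<h(s_2)$. The height of the denser maximum minus that of the other is strictly decreasing in $p$, because $\partial_pg_p<0$, and it changes sign across this interval. This defines $p^*$ and gives (4). For $p\ne p^*$, the maximizer is unique and lies outside $[\rho_-,\rho_+]$.

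On a finite torus, the stationary mean density is continuous in $p$ and lies between $\min g_p$ and $\max g_p$. It therefore equals $\rho_0$ for some $p$ in a fixed bounded interval. A subsequential limit of large tori gives the required stationary state.

The same bounds show that any admissible sequence $p_R$ is bounded. Take a subsequence with $p_R\to p$. If $p\ne p^*$, Theorem 1 shows that $\phi$ concentrates on the maximizer, which must equal $\rho_0$. If $p=p^*$, Theorem 2 leaves only $\rho_-$ and $\rho_+$, since the middle solution has $g'>1$. The mean $\rho_0$ fixes their weights. The first case requires $\rho_0\notin[\rho_-,\rho_+]$ and the second requires $\rho_0\in[\rho_-,\rho_+]$, so all subsequences give the stated limit. ∎

### The peaked utility

To see what changes in practice, take the utility of [3]. It is $u(s)=2s$ for $s\le1/2$ and $u(s)=m+2(1-m)(1-s)$ above, with $0\le m<1$. For $0\le\alpha\le1$, equation (1) gives
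$$v(s)=\begin{cases}2(1+\alpha)s,&s<1/2,\\2-m-2(1-m)(1+\alpha)s,&s>1/2.\end{cases}$$
Use the screened kernel. Smooth $v$ in a small window around $1/2$, keeping it uniformly bounded and with one spinodal interval, so that Theorem 3 applies. Then let $T$ and the width of the window tend to zero.

The potential converges uniformly to $|[0,s]\cap\{v>p\}|-s^2/2$. The set $\{v>p\}$ is an interval with endpoints $a=p/(2+2\alpha)$ and $b$. Since $s_1\to0$ and $s_2\to1/2$, the two maximizers tend to $0$ and $b$. Their equal height reads
$$b-a=b^2/2.\tag{17}$$
This determines $p$ uniquely, because $a$ increases with $p$ and $b-b^2/2$ does not.

The optimal density $b=1/2$ corresponds to $a=3/8$ and $p=\frac34(1+\alpha)$. It occurs exactly when this $p$ is at least $v(\frac12^+)=1-\alpha(1-m)$, that is, when
$$\alpha\ge\alpha_c=\frac1{7-4m}.\tag{18}$$
Below this threshold, $v(b)=p$ and (17) give the overcrowded density
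$$b=2-m-\sqrt{(2-m)^2-\frac{2-m}{1+\alpha}}\;>\;\frac12.\tag{19}$$

At $\rho_0=1/2$, the city is thus segregated below $\alpha_c$ and optimally mixed above it. The block threshold is $1/(3-2m)$ [3], which is more than twice as large. For selfish agents and $m=0$, the dense phase has density $2-\sqrt2\approx0.586$, against $1/\sqrt2\approx0.707$ with blocks. Its residents have utility $0.83$ instead of $0.59$.

## Link to two-color and closed cities

Schelling's model has two colors and a fixed population. Two colors without vacancies fit the present setting. Let $\eta$ mark the red cells, and let each cell go to a red or a green candidate by the logit rule. Then $v(s)=u_{\rm red}(s)-u_{\rm green}(1-s)$. If both groups have peaked utilities as above, $v$ is nondecreasing, even when their asymmetries differ. Theorem 1 then covers wide square neighborhoods.

For an exactly conserved population we have only a mean-field statement. On a torus, let agents move between pairs of locations by the logit rule, as in [3, 5]. The net current from $y$ to $y'$ has the sign of $\mu(y)-\mu(y')$, where
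$$\mu=T\ln\frac\rho{1-\rho}-v(J*\rho).$$
Multiplying the stationarity equation by $\mu$ and symmetrizing shows that $\mu$ is a constant $-p$. Stationary profiles therefore solve $\rho=g_p(J*\rho)$, as in the open city.

Consider a flat interface, that is, a solution of this equation on the plane which depends on one coordinate and has limits $\rho_\pm$. Suppose the marginal $j$ of $J$ is $C^1$, with $(1+|z|)j'(z)$ integrable. Following [8], the oddness of $j'$ gives
$$\begin{aligned}G(\rho_+)-G(\rho_-)&=\lim_{n\to\infty}\int_{-n}^n\rho\,(j'*\rho)\\&=\lim_{n\to\infty}\int_0^\infty j'(z)\Big(\int_{-n-z}^{-n}-\int_{n-z}^{n}\Big)\rho(y)\rho(y+z)\,dy\,dz=\frac{\rho_+^2-\rho_-^2}2.\end{aligned}$$
Every such interface obeys the equal-area rule (4), including for Gaussian kernels and nonmonotone utilities.

This allows a comparison with simulations. For any single-peaked utility symmetric about $1/2$, we have $a=1-b$, so (17) gives $b=2-\sqrt2\approx0.586$. Zakine et al. [5] simulated a closed city with Gaussian neighborhoods, $T=0.01$ and $u=-|s-\frac12|^k$:

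| $k$ | Simulated dense phase [5] | Rule (4), $T\to0$ | Block rule, $T\to0$ |
|---|---|---|---|
| 1/2 | 0.575(5) | 0.586 | 0.678 |
| 1 | 0.575(5) | 0.586 | 0.707 |
| 2 | 0.585(5) | 0.586 | 0.750 |

These simulations lie outside the hypotheses of Theorems 1–3. Some restriction on $J$ is to be expected for peaked utilities: if the Fourier transform of $J$ takes negative values and $g'(r)$ is sufficiently negative, the constant $r$ is linearly unstable for (5).

## Conclusion

In the open cities covered by (A) and (B), a variational principle survives the loss of detailed balance. The quantity being maximized changes, however. The block potential integrates the agents' utility, whereas $\Phi$ integrates their probability of settling. At zero noise, $\Phi$ depends only on which densities agents prefer to the reservoir, and the strength of these preferences drops out. The two potentials differ because a block changes phase through a fluctuation of the whole block, while overlapping neighborhoods let a new phase spread from a single seed.

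Three problems remain open. The first is the stationary law when the number of agents is exactly conserved. The second is the case of nonmonotone utilities with Gaussian or finite-range neighborhoods. The third is the effect of cooperation when agents know their exact, nonlocal externality.
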